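\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tb}{{\bar\theta}}
\newcommand{\dl}{{\mathsf{l}}}
\newcommand{\dc}{{\mathsf{c}}}
\newcommand{\dr}{{\mathsf{r}}}
\newcommand{\rk}{\operatorname{rk}}
\allowdisplaybreaks

\title{The Capacity of Private Information Retrieval from a Fixed Uncoded Placement: A Linear Program for Two Messages, Undecidable for Three}
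\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user fetches one of $K$ messages from $N$ databases while hiding from each database which message it wants. Attia, Kumar and Tandon \cite{AKT} studied uncoded storage, where each message is cut into blocks and each block is copied to a subset of the databases. They gave a lower bound on the download cost of every placement. It is tight when all messages are cut in the same way, which was enough to find the best placement for a storage budget. We ask how far this solution extends to a placement that is given in advance, with different messages cut differently. As in \cite{AKT}, the databases do not collude, retrieval takes one round, and vanishing error is allowed.

For $K=2$, we determine all achievable vectors of per-database downloads, for every $N$ and every uncoded placement. The optimal cost is the value of an explicit linear program, linear schemes attain it, and the bound of \cite{AKT} is the value of one dual solution. For every fixed $K\geq 3$, with $N$ part of the input, we show that no algorithm decides whether the optimal cost of a placement is at most a given rational number. We also construct placements whose optimal cost is not approached by linear schemes over any finite field. Both statements follow from an embedding of index coding into PIR with three messages, together with known results on matroid representations.
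\end{abstract}

\section{Introduction}
\label{sec:intro}

Private information retrieval was introduced by Chor et al.\ \cite{Chor}. A user sends a query to each of $N$ non-colluding databases and decodes one of $K$ messages from the answers. No single query may reveal anything about the index of that message. For long messages, the figure of merit is the number of downloaded bits per message bit, and the inverse of its optimum is the capacity. Sun and Jafar \cite{SJ} showed that the optimal cost is $1+\frac1N+\cdots+\frac1{N^{K-1}}$ when every database stores everything.

Attia, Kumar and Tandon \cite{AKT} considered databases that store only some of the message bits. They proved a lower bound for arbitrary storage contents, and noted that it covers fixed placements as well as optimized ones. From it they deduced that the best uncoded placement with $t$ copies per bit, for an integer $t$, has cost $1+\frac1t+\cdots+\frac1{t^{K-1}}$. This was extended to databases of unequal size \cite{BAWU,WCJ}. In these works the placement is a design variable, and the optimum is reached by cutting all messages in the same way. Coded storage can do better, and bounds for it appear in \cite{BAU,Tian,GZT}. In that setting, non-linear schemes are known to save storage \cite{SJmulti}.

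Placements that treat the messages differently have mainly been studied when each message is stored whole, so that the placement is a graph or a hypergraph \cite{RTY,BUnon,JJ}. Two other asymmetries have been studied under full replication. Banawan and Ulukus \cite{BUasym} constrained the traffic from each database and solved the cases of two and three messages. Vithana, Banawan and Ulukus \cite{VBU} allowed unequal message lengths. To our knowledge, the capacity of a general fixed placement in the model of \cite{AKT} has not been determined for any $K\geq2$.

\textbf{Summary of Contributions--} We find the exact number of messages up to which the bound of \cite{AKT} can be improved to a computable exact value for all uncoded placements. That number is two.

For $K=2$, Theorem~\ref{thm1} gives the whole region of achievable downloads for every uncoded placement. The converse assigns two weights to each database, one for each possible request. The bound of \cite{AKT} is the case of equal weights. The matching scheme adds together blocks that are stored on different sets of databases, whereas the scheme of \cite{AKT} treats each set separately. As a consequence, we obtain the optimal uncoded storage-download trade-off for two messages of unequal length.

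For $K=3$, Theorem~\ref{thm2} turns any index coding instance and any target rate into a placement. The excess of the download cost over an explicit baseline is at least $1/9$ of the excess of the broadcast rate over the target. It is at most $3$ times the excess of the linear broadcast rate. The difficulty is that an instance has many receivers, while the user has only three possible requests. We use two of the requests to force a structure on the individual answers, and the third to test all receivers at once. Theorem~\ref{thm3} combines this with results of K\"uhne and Yashfe \cite{KY,Yashfe} and of Blasiak, Kleinberg and Lubetzky \cite{BKL}. For every fixed $K\geq3$ and unbounded $N$, comparing the optimal cost with a rational number is undecidable, and linear schemes can be strictly suboptimal.

\subsection{Notation}
We write $[1:n]=\{1,\ldots,n\}$ and $z^+=\max\{z,0\}$. Calligraphic letters denote sets, and bold capitals denote tuples of random variables. A set in a subscript selects components, as in $\W_{\cF}=(W_b)_{b\in\cF}$. For numbers $x_b$ we put $x(\cF)=\sum_{b\in\cF}x_b$. When $K=2$ and $\theta\in\{1,2\}$, the other index is $\tb=3-\theta$.

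\section{PIR from a Fixed Uncoded Placement: Problem Statement}
\label{sec:problem}

A \textit{placement} is a finite set $\cB$ of blocks, partitioned as $\cB_1\cup\cdots\cup\cB_K$. Block $b$ has a rational size $x_b\geq0$ and a non-empty set $\cS_b\subseteq[1:N]$ of databases that store it. Let $L$ be an integer for which all $x_bL$ are integers. The contents $W_b$ are independent, and $W_b$ is uniform on $x_bL$ bits. Message $k$ is $\W_{\cB_k}$, and $\text{DB}_n$ stores $Z_n=(W_b:n\in\cS_b)$. Merging the blocks of message $k$ that have $\cS_b=\cS$ gives the sub-message $W_{k,\cS}$ of \cite{AKT}.

To retrieve message $\theta$, the user draws a finite-valued tuple $\Q^{[\theta]}$ independently of the data. It consists of the queries $Q_1^{[\theta]},\ldots,Q_N^{[\theta]}$ and any private randomness. The answer $A_n^{[\theta]}$ is a fixed function of $(Q_n^{[\theta]},Z_n)$, and its length is determined by the query. The \textit{privacy constraint} is that the distribution of $Q_n^{[\theta]}$ does not depend on $\theta$, for each $n$. We denote the expected length of the $n$th answer by $d_nL$. The \textit{error} of the scheme is
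\begin{align}
\epsilon=\frac1L\max_{\theta} H\big(\W_{\cB_\theta}\,\big|\,\A^{[\theta]},\Q^{[\theta]}\big),\qquad \A^{[\theta]}=(A_1^{[\theta]},\ldots,A_N^{[\theta]}).
\end{align}
A vector $d=(d_1,\ldots,d_N)$ is \textit{achievable} if there is a sequence of schemes with $\epsilon\to0$ whose downloads are at most $d$ in the limit. The optimal cost $D^*$ is the minimum of $\sum_nd_n$ over achievable vectors. If all messages have size $\lambda$, the capacity is $\lambda/D^*$. For $\lambda=1$, the lower bound of \cite[Theorem 1 and Section 5]{AKT} reads
\begin{align}
\label{eq:AKT}
D^*\geq\frac1K\sum_{b\in\cB}x_b\left(1+\frac1{|\cS_b|}+\cdots+\frac1{|\cS_b|^{K-1}}\right).
\end{align}

To define schemes that are \textit{linear} over a finite field $\F$, we replace bits by symbols of $\F$ and take entropies to base $|\F|$. For each query, the answer must be an $\F$-linear function of $Z_n$. The optimal cost of such schemes is $D^*_\F$. A scheme over $\F$ that always decodes correctly also serves binary data at the same limiting cost, since long strings over one alphabet can be written injectively in the other with vanishing relative loss.

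\begin{claim}
\label{claim1}
If $N=1$, then $D^*=D^*_\F=x(\cB)$. If a placement is the union of two placements on disjoint sets of databases, then its cost $D^*$ is the sum of their costs, and the same holds for $D^*_\F$.
\end{claim}
\begin{proof}
For $N=1$, privacy gives $H(\W_{\cB_k}|A_1^{[1]},Q_1^{[1]})\leq\epsilon L$ for every $k$. Hence $d_1\geq x(\cB)-K\epsilon$, and downloading everything is optimal. For a union, we can run two schemes side by side. Conversely, given the queries, the data and answers of one part are independent of those of the other. A scheme for the union therefore restricts to a scheme for each part, with no larger error. Restriction preserves linearity.
\end{proof}

\section{Main Results and Discussions}
\label{sec:results}

Our first result solves the case $K=2$. For weight vectors $w^1,w^2\in\mathbb{R}_+^N$ and a block $b\in\cB_\theta$, define
\begin{align}
\label{eq:u}
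u_b(w^1,w^2)=\min_{\emptyset\neq\mathcal{R}\subseteq\cS_b}\ \frac{1}{|\mathcal{R}|}\left(\sum_{n\in\mathcal{R}}w_n^\theta+\min_{n\in\cS_b}w_n^{\tb}\right).
\end{align}

\begin{theorem}
\label{thm1}
For any placement with $K=2$ and any $d\in\mathbb{R}_+^N$, the following are equivalent.
\begin{enumerate}
\item[(i)] The vector $d$ is achievable.
\item[(ii)] For all $w^1,w^2\in\mathbb{R}_+^N$, we have $\sum_n(w_n^1+w_n^2)d_n\geq\sum_bx_b\,u_b(w^1,w^2)$.
\item[(iii)] There are non-negative numbers $j_b$ and $y^1_{n,b},y^2_{n,b}$, for $b\in\cB$ and $n\in\cS_b$, such that for $\theta=1,2$,
\begin{align}
&\sum_{b:\,n\in\cS_b}y^\theta_{n,b}\leq d_n &&\text{for all }n,\label{eq:lp1}\\
&\max_{n\in\cS_b}y^\theta_{n,b}\leq j_b,\qquad\sum_{n\in\cS_b}y^\theta_{n,b}\geq x_b,\qquad\sum_{n\in\cS_b}y^{\tb}_{n,b}\geq j_b&&\text{for all }b\in\cB_\theta.\label{eq:lp2}
\end{align}
\end{enumerate}
Moreover, for every finite field $\F$,
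\begin{align}
\label{eq:cap2}
D^*=D^*_\F=\max_{w\in[0,1]^N}\ \sum_{b\in\cB}x_b\,u_b(w,\mathbf{1}-w).
\end{align}
\end{theorem}

\begin{remark}
When every $w_n$ equals $1/2$, we get $u_b=\frac12(1+1/|\cS_b|)$, and the sum in \eqref{eq:cap2} is the bound \eqref{eq:AKT}. In (iii), each database that holds block $b$ works with a projection of it of size $j_b$. The projections are independent when $b$ is wanted, and they coincide when it is not. The user solves for the wanted blocks and for the common projections of the unwanted ones.
\end{remark}

\begin{example}
Let $N=4$. Message 1 consists of a block $a$ of size 2 on $\{1,2\}$ and a block $b$ of size 1 on $\{1,2,3\}$. Message 2 is a block $c$ of size 3 on $\{3,4\}$. Per message bit, the bound of \cite{AKT} is $53/36$. The weights $w=(1,1,0,0)$ give $(u_a,u_b,u_c)=(1,0,1)$, so $D^*\geq5$, or $5/3$ per message bit.

This is achieved with $d=(1,1,1,2)$ and $(j_a,j_b,j_c)=(1,1,2)$. Each of $\text{DB}_1$ and $\text{DB}_2$ sends a random combination of $b$ and one projection of $a$. $\text{DB}_3$ sends a combination of $b$ and $c$, and $\text{DB}_4$ sends two combinations of $c$. If message 1 is wanted, $\text{DB}_4$ cancels $c$ from the answer of $\text{DB}_3$. This reveals $b$, and then two independent projections reveal $a$. If message 2 is wanted, the two projections of $a$ coincide. The first two answers then reveal $b$, and the other three symbols reveal $c$.
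\end{example}

Theorem~\ref{thm1} also applies when the placement is optimized. Let $h$ be the function on $[1,N]$ that equals $1/t$ at the integers and is linear between them.

\begin{corollary}
\label{cor1}
Let two messages have positive rational sizes $\lambda_1,\lambda_2$, and let each database store at most $M/N$, where $M\geq\lambda_1+\lambda_2$ is rational. The least cost of an uncoded placement is
\begin{align}
\min_{\substack{t_1,t_2\in[1,N]\\ \lambda_1t_1+\lambda_2t_2\leq M}}\ \max\big\{\lambda_1+\lambda_2h(t_2),\ \lambda_2+\lambda_1h(t_1)\big\}.
\end{align}
\end{corollary}
\begin{proof}
Let $t_k$ be the average number of copies of a bit of message $k$. The choices $w=\mathbf1$ and $w=\mathbf0$ in \eqref{eq:cap2}, together with the convexity of $h$, give the lower bound. For the upper bound, take a rational minimizer. Spread message $k$ symmetrically over the subsets of sizes $\lfloor t_k\rfloor$ and $\lceil t_k\rceil$, with mean size $t_k$. The objective in \eqref{eq:cap2} is concave in $w$ and is now symmetric, so some constant vector maximizes it. On constant vectors it is affine, so $\mathbf0$ or $\mathbf1$ is a maximizer.
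\end{proof}

For instance, let $N=3$ and $(\lambda_1,\lambda_2)=(2,1)$. The full-replication cost $7/3$ is reached with total storage $19/3$, using $(t_1,t_2)=(5/3,3)$. Cutting the two messages in the same proportions would need storage $9$.

We now turn to $K\geq3$. An \textit{index coding instance} has $m$ independent uniform items $X_1,\ldots,X_m$ of equal length, and $r$ receivers. Receiver $\rho$ wants item $i(\rho)$ and knows the items in a set $\cT_\rho\not\ni i(\rho)$. We assume that item $i$ is wanted by $r_i\geq1$ receivers. A sender broadcasts one function of all the items. The broadcast rate $\beta$ is the infimum of the broadcast lengths, per unit item length, that allow all receivers to decode with vanishing error probability. We write $\beta_\F$ for the infimum over zero-error $\F$-linear codes, and $\beta_{\rm lin}$ for the infimum of $\beta_\F$ over finite fields.

\begin{theorem}
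\label{thm2}
Fix $K\geq3$. From an index coding instance and a rational $\nu\geq0$, one can compute in polynomial time a rational $D_0$ and a placement of $K$ messages of equal size on $3(r+m+3)+1$ databases, such that
\begin{align}
\tfrac19(\beta-\nu)^+&\leq D^*-D_0\leq3(\beta_{\rm lin}-\nu)^+,\label{eq:red}\\
\tfrac19(\beta_\F-\nu)^+&\leq D^*_\F-D_0\leq3(\beta_\F-\nu)^+\qquad\text{for every finite field }\F.\label{eq:redF}
\end{align}
\end{theorem}

\begin{theorem}
\label{thm3}
Fix $K\geq3$, and consider placements of $K$ messages of equal size on any number of databases.
\begin{enumerate}
\item[(a)] No algorithm decides, given a placement and a rational $D$, whether $D^*\leq D$.
\item[(b)] There is a placement for which $D^*_\F=D^*$ holds exactly when $\F$ has characteristic 2. There is another for which $\inf_\F D^*_\F>D^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider any improvement of \eqref{eq:AKT} whose value is a rational number computed from the placement, such as the optimum of a finite linear program built from information inequalities. By part (a), it fails to be tight for some placement of three messages. Part (a) does not exclude approximating $D^*$ to a prescribed accuracy, and it makes no claim for a fixed $N$.
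\end{remark}

\section{Proof of Theorem \ref{thm1}: Lower Bound for Two Messages}
\label{sec:lb2}

We begin with a lemma that holds for every $K$. Fix a scheme. For $\cF\subseteq\cB$, define
\begin{align}
f_n(\cF)=\frac1LH\big(A_n^{[\theta]}\,\big|\,\Q^{[\theta]},\W_{\cB\setminus\cF}\big),\qquad g_\theta(\cF)=\frac1LH\big(\A^{[\theta]}\,\big|\,\Q^{[\theta]},\W_{\cB\setminus\cF}\big).
\end{align}
Both vanish on the empty set. We omit braces around single blocks.

\begin{lemma}
\label{lem1}
\begin{enumerate}
\item[(1)] The value $f_n(\cF)$ does not depend on $\theta$, or on the blocks of $\cF$ that $\text{DB}_n$ does not store. Also $f_n(\cF)\leq d_n$ and $\max_nf_n(\cF)\leq g_\theta(\cF)\leq\sum_nf_n(\cF)$.
\item[(2)] $g_\theta(\cF)\geq x(\cF\cap\cB_\theta)+g_\theta(\cF\setminus\cB_\theta)-\epsilon$.
\item[(3)] For $b\notin\cF$, the increment $g_\theta(\cF\cup b)-g_\theta(\cF)$ is non-negative, is non-increasing in $\cF$, and is at least $f_n(\cF\cup b)-f_n(\cF)$.
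\item[(4)] If no database stores both a block of $\cF$ and a block of $\cG$, then $g_\theta(\cF\cup\cG)=g_\theta(\cF)+g_\theta(\cG)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the superscript $[\theta]$. Since $\Q$ is independent of the data, it can be replaced by $Q_n$ in the definition of $f_n$. Privacy and the independence of the blocks then give the first sentence of (1). The rest of (1) is elementary. For (2),
\begin{align*}
g_\theta(\cF)-g_\theta(\cF\setminus\cB_\theta)=\tfrac1LI(\W_{\cF\cap\cB_\theta};\A\,|\,\Q,\W_{\cB\setminus\cF})\geq x(\cF\cap\cB_\theta)-\epsilon.
\end{align*}
By independence, the increment in (3) equals $\frac1LI(W_b;\A,\W_{\cB\setminus(\cF\cup b)}\,|\,\Q)$. This can only decrease when $\cF$ grows or when $\A$ is replaced by $A_n$. For (4), condition on $\Q$ and on the blocks outside $\cF\cup\cG$. The answers then split into a function of $\W_\cF$ and a function of $\W_\cG$, which are independent.
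\end{proof}

We now prove that (i) implies (ii). Fix $w^1,w^2$ and write $u_b=u_b(w^1,w^2)$. For $b\in\cB_\theta$, put $v_b=\min_{n\in\cS_b}w_n^{\tb}$. Taking $\mathcal{R}=\{n\in\cS_b:w_n^\theta<u_b\}$ in \eqref{eq:u}, when this set is non-empty, shows that
\begin{align}
\label{eq:water}
\sum_{n\in\cS_b}(u_b-w_n^\theta)^+\leq v_b.
\end{align}

For each $\theta$, list the blocks of $\cB_\theta$ in non-increasing order of $u_b$. Let $j_b$ be the increment of $g_{\tb}$ when $b$ is added to the blocks before it. This is the greedy construction of Edmonds \cite{Edmonds}, applied to the interference that message $\theta$ causes when it is not wanted. Summing increments and using Lemma~\ref{lem1}(1) and (3), we obtain
\begin{align}
j(\cG)&\leq g_{\tb}(\cG)&&\text{for every subset $\cG$ of $\cB_\theta$},\label{eq:greedy1}\\
f_n(\cF)&\leq\sum_{b\in\cF:\,n\in\cS_b}j_b&&\text{for every initial segment $\cF$ of the list}.\label{eq:greedy2}
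\end{align}

Fix $\theta$ and a threshold $\tau\geq0$, and set
\begin{align*}
\cF=\{b\in\cB_\theta:u_b>\tau\},\qquad\cG=\{b\in\cB_{\tb}:v_b>\tau\},\qquad\cN=\{n:w_n^\theta>\tau\}.
\end{align*}
Then $\cF$ is an initial segment, and the blocks of $\cG$ are stored only within $\cN$. Hence
\begin{align}
x(\cF)+j(\cG)-\epsilon\overset{(a)}{\leq}g_\theta(\cF\cup\cG)\overset{(b)}{\leq}\sum_{n\in\cN}d_n+\sum_{n\notin\cN}f_n(\cF)\overset{(c)}{\leq}\sum_{n\in\cN}d_n+\sum_{b\in\cF}j_b\,|\cS_b\setminus\cN|,
\end{align}
where $(a)$ uses Lemma~\ref{lem1}(2) and \eqref{eq:greedy1} with the messages exchanged, $(b)$ uses Lemma~\ref{lem1}(1), and $(c)$ uses \eqref{eq:greedy2}. We integrate over $\tau\in[0,\tau_0]$, where $\tau_0$ exceeds all the weights and all $u_b$. This gives
\begin{align}
\sum_{b\in\cB_\theta}u_bx_b+\sum_{b\in\cB_{\tb}}v_bj_b-\tau_0\epsilon&\leq\sum_nw_n^\theta d_n+\sum_{b\in\cB_\theta}j_b\sum_{n\in\cS_b}(u_b-w_n^\theta)^+\nonumber\\
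&\leq\sum_nw_n^\theta d_n+\sum_{b\in\cB_\theta}v_bj_b,
\end{align}
by \eqref{eq:water}. When the inequalities for $\theta=1$ and $\theta=2$ are added, all terms in $j_b$ cancel. Letting $\epsilon\to0$ proves (ii).

\section{Proof of Theorem \ref{thm1}: Achievability for Two Messages}
\label{sec:ach2}

\subsection{From the Bounds to the Linear Program}
Suppose that (iii) fails. By Farkas' lemma, there are non-negative multipliers $w_n^\theta$ for \eqref{eq:lp1}, and $z_{n,b},u_b,v_b$ for the three constraints in \eqref{eq:lp2}, such that
\begin{align}
\label{eq:dual}
u_b\leq w_n^\theta+z_{n,b},\qquad v_b\leq w_n^{\tb},\qquad\sum_{n'\in\cS_b}z_{n',b}\leq v_b\qquad(b\in\cB_\theta,\ n\in\cS_b),
\end{align}
and $\sum_n(w_n^1+w_n^2)d_n<\sum_bx_bu_b$. Summing the first inequality of \eqref{eq:dual} over $n\in\mathcal{R}$ and using the other two shows that $u_b\leq u_b(w^1,w^2)$. So (ii) fails. Thus (ii) implies (iii).

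Similarly, the dual of minimizing $\sum_nd_n$ subject to (iii) is to maximize $\sum_bx_bu_b$ subject to \eqref{eq:dual} and $w^1+w^2\leq\mathbf1$. Since \eqref{eq:u} is non-decreasing in the weights, the minimum is at most the maximum in \eqref{eq:cap2}. By Section~\ref{sec:lb2}, whose proof does not depend on the alphabet, that maximum is at most $D^*$ and at most $D^*_\F$. It remains to achieve every $d$ satisfying (iii) by linear schemes over an arbitrary finite field $\F$.

\subsection{PIR Scheme}
Take a large integer $\ell$ such that all $x_b\ell$ are integers, and an extension $\F_q$ of $\F$. View $W_b$ as a vector in $\F_q^{x_b\ell}$. Put $J_b=\lceil j_b\ell\rceil$, $Y^\theta_{n,b}=\lceil y^\theta_{n,b}\ell\rceil$ and $D_n=\lceil d_n\ell\rceil+|\cB|$. These integers satisfy \eqref{eq:lp1} and \eqref{eq:lp2} with $x_b\ell$ in place of $x_b$.

\noindent$\bullet$ \textbf{Queries and privacy:} For each block $b$ that it stores, $\text{DB}_n$ receives a uniform $J_b\times x_b\ell$ matrix $G_{n,b}$ and a uniform $D_n\times J_b$ matrix $M_{n,b}$. It returns
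\begin{align}
A_n=\sum_{b:\,n\in\cS_b}M_{n,b}\,G_{n,b}\,W_b.
\end{align}
For an unwanted block $b$, all $G_{n,b}$ equal one matrix $G_b$. Apart from this, the matrices are independent. Each database sees independent uniform matrices under either request, so the scheme is private.

\noindent$\bullet$ \textbf{Decoding:} The answers form a linear system whose unknowns are the coordinates of $W_b$ for $b\in\cB_\theta$ and of $G_bW_b$ for $b\in\cB_{\tb}$. Let $U$ be the number of unknowns. By \eqref{eq:lp2}, the unknowns of block $b$ can be divided among the databases in $\cS_b$ so that $\text{DB}_n$ gets at most $Y^\theta_{n,b}$ of them. For a wanted block we have $Y^\theta_{n,b}\leq J_b$, so some value of $G_{n,b}$ selects the coordinates given to $\text{DB}_n$. By \eqref{eq:lp1}, some values of the $M_{n,b}$ put all the unknowns given to $\text{DB}_n$ in distinct positions of its answer. For these values the system has full column rank.

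Some $U\times U$ minor is therefore a non-zero polynomial, of degree at most $2U$, in independent uniform entries. By the Schwartz--Zippel lemma, decoding fails with probability at most $2U/q$. Letting $q\to\infty$ and then $\ell\to\infty$ gives $\epsilon\to0$ and $D_n/\ell\to d_n$. The case $\F=\F_2$ shows that (iii) implies (i), and Theorem~\ref{thm1} is proved.

\section{Proof of Theorem \ref{thm2}: Placement and Lower Bound}
\label{sec:lb3}

\subsection{Storage Placement}
We first place three messages of unequal sizes. For each item $i$ there are two \textit{main blocks}: a block $P_i$ of message 1, of size $r_i$, and a block $X_i$ of message 2, of size 1. We use the same letter for a block and its content, and write $\bP=(P_i)_i$ and $\X=(X_i)_i$.

The databases are divided into triples called \textit{relays}. A relay of width $s$ has a left, a center and a right database, denoted $\dl,\dc,\dr$. It has two blocks of its own, called \textit{pads}, each of size $2s$. The left pad $E$ is stored on $\{\dl,\dc\}$ and the right pad $E'$ on $\{\dc,\dr\}$. They belong to different messages, and we call the relay \textit{free} for the remaining message. The relays are listed in Table~\ref{table1}.

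\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{The relays. The pad columns give the message to which each pad belongs.}
\label{table1}
\begin{tabular}{|l|c|c|c|c|l|}
\hline
Relay&Width&Left pad&Right pad&Free for&Main blocks stored\\
\hline
$V_\rho$, one per receiver&$1$&2&3&1&$P_{i(\rho)},\X_{\cT_\rho}$ at $\dc$\\
$U_i$, one per item&$1$&1&3&2&$P_i,X_i$ at $\dc$\\
$C_1$&$m$&2&3&1&$\X$ at $\dl$ and $\dc$\\
$C_2$&$m$&1&3&2&$\bP$ at $\dl$ and $\dc$\\
$C_3$&$m+\nu$&1&2&3&$\bP,\X$ at $\dc$\\
\hline
\end{tabular}
\end{table}

Without its main blocks, a relay is graph-based storage \cite{RTY} on a path with two edges. Its pads alone force a download of $3s$. Under the request for which the relay is free, that download leaves room for $s$ units of other data. The question is whether the main blocks fit into this room.

Let $s_\gamma$ be the width of relay $\gamma$, and let $\sigma=\sum_\gamma s_\gamma=r+4m+\nu$. We prove \eqref{eq:red} and \eqref{eq:redF} for this placement with $D_0=3\sigma$. To obtain $K$ messages of equal size, regard messages $4,\ldots,K$ as empty. This changes no cost, since a request for an empty message can use the queries for message 1. Then add one database, which alone stores the filler needed to bring every message to the largest size. By Claim~\ref{claim1}, each cost grows by the total size of the filler, and we add this amount to $D_0$.

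\subsection{Lower Bound}
The next lemma turns an observation of the items into an index code. Its first part is the standard covering and binning argument \cite{EGK}.

\begin{lemma}
\label{lem2}
Let the items have length $L$, and let $Y$ be any finite-valued random variable jointly distributed with them. Then
\begin{align}
\label{eq:extract}
\beta L\leq I(\X;Y)+\sum_{i=1}^m\ \max_{\rho:\,i(\rho)=i}H(X_i\,|\,Y,\X_{\cT_\rho}).
\end{align}
Suppose that the items are vectors over $\F$ and that $Y=(\Q,Y')$, where for each value of $\Q$ the variable $Y'$ is a linear function of $(\X,W')$. Here $W'$ is a uniform vector, and $\Q,\X,W'$ are independent. Then \eqref{eq:extract} holds with $\beta_\F$ in place of $\beta$.
\end{lemma}
\begin{proof}
Let $H_i$ be the $i$th maximum. Take $t$ independent copies of the items, and let $\eta>0$. By the covering lemma, there is a list of $2^{t(I(\X;Y)+\eta)}$ sequences $y^t$ such that, with probability tending to one, some member is jointly typical with $\X^t$. Send its index. For each $i$, also send a random bin index of $X_i^t$, of length $t(H_i+\eta)$. If the typicality parameter is small, a receiver that wants item $i$ has at most $2^{t(H_i+\eta/2)}$ candidates jointly typical with $y^t$ and its side information. The bin index identifies the true one with probability tending to one.

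In the linear case, given $\Q=q$ and $Y'$, the vector $\X$ is uniform on a coset of a subspace that depends only on $q$. Write this subspace as $\ker B_q$. Replacing $Y'$ by $B_q\X$ changes no term of \eqref{eq:extract}. Take $t$ copies of the items, and apply $B_q$ to $t\Pr[\Q=q]+O(1)$ of them. The resulting linear map $B$ has rank $tI(\X;Y)+O(1)$. Given the output of $B$ and its side information, receiver $\rho$ knows its item up to a subspace $\Delta_\rho$ of dimension at most $tH_{i(\rho)}+O(1)$. Over a large extension of $\F$, one linear map with $tH_i+O(1)$ rows is injective on each of the finitely many $\Delta_\rho$ with $i(\rho)=i$. Sending the outputs of these maps and of $B$ gives a zero-error $\F$-linear code. Now let $t\to\infty$.
\end{proof}

Take a sequence of schemes with $\epsilon\to0$ whose cost tends to $D^*$. For the rest of this section, all information quantities are divided by $L$. Only finitely many occur and they are bounded, so we pass to a subsequence along which they and the downloads converge. We work with the limits, so that Lemma~\ref{lem1} holds with $\epsilon=0$. Write the total download from relay $\gamma$ as $3s_\gamma+\delta_\gamma$, and put $\delta=\sum_\gamma\delta_\gamma=D^*-3\sigma$.

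\begin{lemma}
\label{lem3}
A relay $\gamma$ of width $s$ has the following properties.
\begin{enumerate}
\item[(1)] $g_\theta(E)\geq s$ and $g_\theta(E')\geq s$ for every $\theta$.
\item[(2)] If $E'\in\cB_\theta$, then $g_\theta(E)\leq s+\delta_\gamma$. In particular, $\delta_\gamma\geq0$.
\item[(3)] $f_\dl(E)\geq s-\delta_\gamma$, $\ f_\dr(E')\geq s-\delta_\gamma$, and $d_\dc\leq s+3\delta_\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem1}(1) and (2), for the message containing $E$, give $f_\dl(E)+f_\dc(E)\geq2s$. Every $g_\theta(E)$ is at least the larger of these two terms. The same holds for $E'$, which proves (1). If $E'\in\cB_\theta$, then
\[
3s+\delta_\gamma\geq g_\theta(\{E,E'\})\geq2s+g_\theta(E),
\]
which proves (2). It follows that $f_\dc(E)\leq s+\delta_\gamma$, and so $f_\dl(E)\geq s-\delta_\gamma$. The bound on $f_\dr(E')$ is symmetric. Hence $d_\dl,d_\dr\geq s-\delta_\gamma$, which gives the bound on $d_\dc$.
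\end{proof}

\noindent$\bullet$ \textbf{Requests 1 and 2 constrain the individual answers.} Define
\begin{align}
a_\rho&=1+3\delta_{V_\rho}-f_\dc(P_{i(\rho)}),&&\text{where $\dc$ is the center of $V_\rho$},\\
a'_i&=1+3\delta_{U_i}-f_\dc(X_i),&&\text{where $\dc$ is the center of $U_i$}.
\end{align}
These are non-negative by Lemma~\ref{lem3}(3). Let $\sum'$ run over the relays that are not free for message 1, namely the $U_i$, $C_2$ and $C_3$. Each of them has exactly one pad in message 1. Let $\cF$ consist of all their pads and all the $P_i$. Outside these relays, only the centers of the $V_\rho$ store a block of $\cF$. Therefore
\begin{align}
r+\sideset{}{'}\sum_\gamma 3s_\gamma\overset{(a)}{\leq}g_1(\cF)\overset{(b)}{\leq}\sideset{}{'}\sum_\gamma(3s_\gamma+\delta_\gamma)+\sum_\rho(1+3\delta_{V_\rho}-a_\rho),
\end{align}
where $(a)$ uses Lemma~\ref{lem1}(2) and (4) and Lemma~\ref{lem3}(1), and $(b)$ uses Lemma~\ref{lem1}(1). For request 2, apply the same argument to the blocks $X_i$ and the pads of the $V_\rho$, $C_1$ and $C_3$. Outside those relays, only the centers of the $U_i$ store one of these blocks. The two inequalities give
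\begin{align}
\label{eq:forced}
\sum_\rho a_\rho\leq3\delta,\qquad\sum_ia'_i\leq3\delta.
\end{align}

\noindent$\bullet$ \textbf{Request 3 reveals little about the main blocks.} From now on the queries and answers are those for $\theta=3$. Put $O=(\Q,\W_{\cB_3})$ and $Y=(O,\A)$. Note that $O$ is independent of all blocks outside $\cB_3$. Let $\mathcal{E}$ be the set of pads outside $\cB_3$. It contains the left pad of every relay other than $C_3$, and both pads of $C_3$.

Given the queries and all blocks except the pads of $C_3$, the left and right answers of $C_3$ are independent. So its two pads satisfy $g_3(\{E,E'\})\geq f_\dl(E)+f_\dr(E')$. Writing $s_3=m+\nu$, we get from Lemma~\ref{lem1}(4) and Lemma~\ref{lem3} that
\[
g_3(\mathcal{E})\geq(\sigma-s_3)+2s_3-2\delta.
\]
Also $x(\cB_3)=2(\sigma-s_3)$, and $g_3(\cB\setminus\cB_3)-g_3(\mathcal{E})=I(\X,\bP;\A|O)=I(\X,\bP;Y)$. By Lemma~\ref{lem1}(1) and (2),
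\[
3\sigma+\delta\geq g_3(\cB)\geq x(\cB_3)+g_3(\mathcal{E})+I(\X,\bP;Y),
\]
and hence
\begin{align}
\label{eq:budget}
I(\X,\bP;Y)\leq m+\nu+3\delta.
\end{align}

\noindent$\bullet$ \textbf{Request 3 serves every receiver.} Fix a receiver $\rho$, and write $i=i(\rho)$ and $\cT=\cT_\rho$. Let $Y_V$ consist of $O$ and the left and center answers of $V_\rho$. Define $Y_U$ in the same way for $U_i$. Since $O$ contains the right pad of $V_\rho$, its answers $(A_\dl,A_\dc)$ are determined by $O$, its left pad $E$, $P_i$ and $\X_\cT$. Thus
\begin{align}
I(P_i;Y_V|\X_\cT)&=H(A_\dl,A_\dc|O,\X_\cT)-H(A_\dl,A_\dc|O,\X_\cT,P_i)\nonumber\\
&\overset{(a)}{\geq}f_\dl(E)+f_\dc(P_i)-g_3(E)\overset{(b)}{\geq}f_\dc(P_i)-2\delta_{V_\rho}\geq1-a_\rho.\label{eq:V}
\end{align}
In $(a)$ we used the chain rule and then conditioned $A_\dc$ on $E$, which together with $O$ determines $A_\dl$. Step $(b)$ is Lemma~\ref{lem3}(2) and (3). The same computation for $U_i$ gives $I(X_i;Y_U|P_i)\geq1-a'_i$. Since $i\notin\cT$, the tuple $\X_\cT$ is independent of $(X_i,P_i,Y_U)$ and may be added to this conditioning. With $\tilde Y=(Y_V,Y_U)$, we obtain
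\begin{align}
2-a_\rho-a'_i&\leq I(P_i;\tilde Y|\X_\cT)+I(X_i;\tilde Y|\X_\cT,P_i)\nonumber\\
&\overset{(a)}{=}I(X_i;\tilde Y|\X_\cT)+I(P_i;\tilde Y|\X_\cT,X_i)\nonumber\\
&\overset{(b)}{\leq}I(X_i;Y|\X_\cT)+I(P_i;Y|\X),
\end{align}
where $(a)$ is the chain rule in the other order. In $(b)$, the items outside $\cT\cup\{i\}$ are independent of $(P_i,X_i,\X_\cT,\tilde Y)$, so they can be added to the last conditioning before $\tilde Y$ is enlarged to $Y$. As $H(X_i|\X_\cT)=1$, this says that
\begin{align}
\label{eq:receiver}
H(X_i|Y,\X_{\cT_\rho})\leq I(P_i;Y|\X)-1+a_\rho+a'_i.
\end{align}

The $P_i$ are independent given $\X$, so $\sum_iI(P_i;Y|\X)\leq I(\bP;Y|\X)$. Substituting \eqref{eq:receiver} into Lemma~\ref{lem2}, and using \eqref{eq:forced} and \eqref{eq:budget}, we arrive at
\begin{align}
\beta\leq I(\X;Y)+I(\bP;Y|\X)-m+\sum_\rho a_\rho+\sum_ia'_i\leq\nu+9\delta.
\end{align}
Since $\delta\geq0$, this proves the lower bound in \eqref{eq:red}. If we start from linear schemes whose cost tends to $D^*_\F$, then $Y$ has the form required by the second part of Lemma~\ref{lem2}. The same steps prove the lower bound in \eqref{eq:redF}.

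\section{Proof of Theorem \ref{thm2}: Achievability}
\label{sec:ach3}

Suppose first that the instance has a linear code with items in $\F^\ell$ and a broadcast $B\X$ of length $\nu\ell$. For each receiver there is then a matrix $G_\rho$ such that $X_{i(\rho)}+G_\rho\X_{\cT_\rho}$ is a function of $B\X$. We give a zero-error linear scheme with $L=\ell$ and cost $3\sigma$.

\noindent$\bullet$ \textbf{Query structure:} In each relay, cut the pads into halves, $E=(E_0,E_1)$ and $E'=(E'_0,E'_1)$. Draw independent uniform bits $\alpha,\alpha'$. Put $\hat\alpha=1-\alpha$ if $E$ is wanted, and $\hat\alpha=\alpha$ otherwise. Define $\hat\alpha'$ from $\alpha'$ and $E'$ in the same way. The three answers, each of length $s\ell$, are
\begin{align}
A_\dl=E_\alpha+p_\dl,\qquad A_\dc=E_{\hat\alpha}+E'_{\hat\alpha'}+p_\dc,\qquad A_\dr=E'_{\alpha'}.
\end{align}
The \textit{payloads} $p_\dl$ and $p_\dc$ are linear functions of the main blocks. If the relay is free for the request, the user obtains $A_\dc-A_\dl-A_\dr=p_\dc-p_\dl$. If the right pad is wanted, the user decodes it once $p_\dc-p_\dl$ is known. If the left pad is wanted, the user decodes it once both payloads are known.

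For each $i$, draw a uniform invertible $r_i\ell\times r_i\ell$ matrix. Cut it into $r_i$ matrices $\Theta_\rho$ of $\ell$ rows each, indexed by the receivers that want item $i$. Let $\Gamma_i$ be the first of them, and write $\Gamma\bP=(\Gamma_iP_i)_i$. Draw uniform matrices $M$ and $M'$, of sizes $m\ell\times m\ell$ and $m\ell\times r\ell$. All draws are independent. The payloads are shown in Table~\ref{table2}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{The payloads under request $\theta$.}
\label{table2}
\begin{tabular}{|c|c|l|}
\hline
Relay&$p_\dl$&$p_\dc$\\
\hline
$V_\rho$&$0$&$\Theta_\rho P_{i(\rho)}-G_\rho\X_{\cT_\rho}$ if $\theta=1$; \quad $\Gamma_{i(\rho)}P_{i(\rho)}-G_\rho\X_{\cT_\rho}$ otherwise\\
$U_i$&$0$&$\Gamma_iP_i+X_i$\\
$C_1$&$M\X$&$M\X+\X$ if $\theta=1$; \quad $M\X$ otherwise\\
$C_2$&$M'\bP$&$M'\bP+\Gamma\bP$ if $\theta=2$; \quad $M'\bP$ otherwise\\
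$C_3$&$0$&$(\Gamma\bP+\X,\ B\X)$\\
\hline
\end{tabular}
\end{table}

\noindent$\bullet$ \textbf{Privacy:} A query consists of the indices of the pad halves and the matrix of the payload. The indices seen by one database are uniform and independent of its matrix. Both $\Theta_\rho$ and $\Gamma_{i(\rho)}$ are uniform among the matrices of their size with full row rank. The left and center databases of $C_1$ and $C_2$ each see a uniform matrix under every request. The remaining matrices do not depend on $\theta$.

\noindent$\bullet$ \textbf{Request 1:} Relay $C_1$ delivers $\X$. The relays $V_\rho$ then deliver all $\Theta_\rho P_{i(\rho)}$, and hence $\bP$. Every payload is now known, so the pads of message 1 are decoded.

\noindent$\bullet$ \textbf{Request 2:} Relay $C_2$ delivers $\Gamma\bP$, and the relays $U_i$ then deliver $\X$. The pads of message 2 lie in the $V_\rho$, $C_1$ and $C_3$. Their payloads are functions of $(\Gamma\bP,\X)$, so these pads are decoded.

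\noindent$\bullet$ \textbf{Request 3:} Message 3 consists of the right pads of all relays other than $C_3$. Relay $C_3$ delivers $\Gamma\bP+\X$ and $B\X$, which gives the payload of each $U_i$. With $i=i(\rho)$, the payload of $V_\rho$ is $(\Gamma_iP_i+X_i)-(X_i+G_\rho\X_{\cT_\rho})$, so it is known too. For $C_1$ and $C_2$ we have $p_\dc-p_\dl=0$. All the wanted pads are therefore decoded.

In general, take any rational $\nu'>\max\{\nu,\beta_\F\}$. Repeating a linear code and appending zeros gives a broadcast of length $\nu'\ell$, for some $\ell$ such that $\nu\ell$ and $\nu'\ell$ are integers. Run the scheme for the parameter $\nu'$, extending the pads of $C_3$ by zeros. Its cost is $3\sigma+3(\nu'-\nu)$, which proves the upper bound in \eqref{eq:redF}. These schemes have zero error, so they also serve binary data. Taking the infimum over $\F$ proves the upper bound in \eqref{eq:red}.

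\section{Proof of Theorem \ref{thm3}: Undecidability and Linear Schemes}
\label{sec:undec}

Let $\mathsf{M}$ be a matroid on $[1:m]$ with rank function $\rk$. It is \textit{almost entropic} if $\rk$ lies in the closure of the set of entropy functions of $m$ finite random variables. This closure is a convex cone. It is \textit{almost multilinear} if $\rk$ is a limit of functions $\cT\mapsto\frac1c\dim\sum_{i\in\cT}\Lambda_i$, where the $\Lambda_i$ are subspaces of a vector space and $c$ is a positive integer. We use two known results.

\begin{fact}[\cite{KY}; {\cite[Section 7]{Yashfe}}]
\label{fact1}
There are a finitely presented group with undecidable word problem and an algorithm that maps each word in its generators to a finite family of matroids, with the following properties. If the word is non-trivial in the group, some member of the family is almost multilinear. If the word is trivial, no member is almost entropic.
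\end{fact}

The construction and the first property are from \cite{KY}, and the second property is from \cite{Yashfe}.

\begin{fact}[{\cite[Section 6]{BKL}}]
\label{fact2}
There is a homogeneous linear inequality that holds for the dimension function of any seven subspaces over a finite field of odd characteristic, and fails for the rank function of the Fano matroid. There is also such an inequality for characteristic 2 and the non-Fano matroid.
\end{fact}

Deleting the elements that lie in no circuit affects neither of the two properties defined above, so we assume that there are none. The index coding instance of $\mathsf{M}$ has a receiver for each circuit $\mathcal{C}$ and each $i\in\mathcal{C}$. This receiver wants item $i$ and knows the items in $\mathcal{C}\setminus i$. Put $\nu=m-\rk([1:m])$. The passage from matroids to index coding is due to \cite{ESG,BKL}, and we include the approximate form that we need.

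\begin{lemma}
\label{lem4}
\begin{enumerate}
\item[(1)] If $\beta\leq\nu$, then $\mathsf{M}$ is almost entropic. If the infimum of $\beta_\F$ over a class of finite fields is at most $\nu$, then $\rk$ is a limit of normalized dimension functions over fields in that class.
\item[(2)] If $\mathsf{M}$ is almost multilinear, then $\beta_{\rm lin}\leq\nu$. If it is representable over a finite field $\F$, then $\beta_\F\leq\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take codes with vanishing error and limiting rate at most $\nu$, and let $Y$ be the broadcast. Along a subsequence, $H(\X_\cT|Y)/L$ converges to a function $\phi(\cT)$. A conditional entropy function is a convex combination of entropy functions, so $\phi$ lies in the closed cone. For a linear code with matrix $B$, the entropy $H(\X_\cT|Y)$ is the dimension of the span of the coordinate functionals on $\ker B$ that belong to $\cT$. It thus suffices to show that $\phi=\rk$.

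We have $\phi(i)\leq1$ and $\phi([1:m])\geq m-\nu$. Fano's inequality gives $\phi(\mathcal{C})=\phi(\mathcal{C}\setminus i)$ for every circuit $\mathcal{C}$ and $i\in\mathcal{C}$. By submodularity, $\phi(\cT)=\phi(\mathcal{I})\leq|\mathcal{I}|$ whenever $\mathcal{I}$ is a basis of $\cT$. Extend $\mathcal{I}$ to a basis $\mathcal{I}'$ of $\mathsf{M}$. Then
\[
|\mathcal{I}'|\leq\phi([1:m])=\phi(\mathcal{I}')\leq\phi(\mathcal{I})+|\mathcal{I}'\setminus\mathcal{I}|.
\]
Hence $\phi(\cT)=|\mathcal{I}|=\rk(\cT)$.

(2) Take subspaces $\Lambda_i$ whose dimension function, divided by $c$, is within $\eta$ of $\rk$. We may assume that the field is finite. Indeed, choose a basis of each $\Lambda_i$, and apply Rado's theorem \cite{Rado} that a finite matroid representable over some field is representable over a finite field. Let $\ell=\lfloor(1+\eta)c\rfloor$, and choose $\ell$ vectors spanning each $\Lambda_i$. Evaluating all linear functionals at these vectors gives a subspace of $(\F^\ell)^m$ whose projection on $\cT$ has dimension $\dim\sum_{i\in\cT}\Lambda_i$. Write this subspace as $\ker B$, and put $Y=B\X$. Then $I(\X;Y)\leq m\ell-c(m-\nu-\eta)$, and $H(X_i|Y,\X_{\mathcal{C}\setminus i})\leq2\eta c$ for every receiver. Lemma~\ref{lem2} gives $\beta_\F\leq\nu+O(m\eta)$, and we let $\eta\to0$. For a representation over $\F$, take $c=1$ and $\eta=0$.
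\end{proof}

\noindent$\bullet$ \textbf{Part (a):} Given a word, apply Theorem~\ref{thm2} to the instance of each matroid in the family of Fact~\ref{fact1}. If the word is non-trivial, then Lemma~\ref{lem4}(2) and \eqref{eq:red} give $D^*=D_0$ for at least one of the placements. If it is trivial, then Lemma~\ref{lem4}(1) and \eqref{eq:red} give $D^*>D_0$ for all of them. An algorithm for deciding $D^*\leq D_0$ would therefore solve the word problem.

\noindent$\bullet$ \textbf{Part (b):} The Fano matroid is representable over every field of characteristic 2. Its placement therefore has $D^*_\F=D^*=D_0$ for all finite fields of that characteristic. By Fact~\ref{fact2} and Lemma~\ref{lem4}(1), the infimum of $\beta_\F$ over finite fields of odd characteristic exceeds $\nu=4$. By \eqref{eq:redF}, the gap $D^*_\F-D^*$ is bounded away from zero on these fields. This proves the first statement.

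The non-Fano matroid is representable over every field of odd characteristic, and the same reasoning applies with the two classes of fields exchanged. Following the idea of Dougherty, Freiling and Zeger \cite{DFZ} for networks, take the union of the two placements on disjoint sets of databases. Costs add by Claim~\ref{claim1}. Every finite field is optimal on one part and loses at least a fixed positive amount on the other. Hence $\inf_\F D^*_\F>D^*$.

\section{Conclusions}
We studied how far the lower bound of \cite{AKT} can be sharpened for uncoded placements that are fixed in advance. With two messages, a weighted form of the bound is exact for every placement and describes all achievable download vectors. With three or more messages and an unbounded number of databases, placements can simulate index coding. Comparing the optimal cost with a rational number is then undecidable, and linear schemes over one field need not be optimal. We have not settled a) whether the problem is decidable when $N$ is also fixed, b) whether it remains undecidable for three messages when every bit is stored only twice, or c) whether $\beta_{\rm lin}$ can be replaced by $\beta$ in a reduction such as \eqref{eq:red}.

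\end{document}
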